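# On the optimality of tree-compositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-compositions give a system of linear inequalities, in the edge and arc multiplicities, that characterizes the mixed multigraphs having a $k$-edge-connected orientation. We show that this system is optimal for $k\ge2$. No linear characterization in the same variables has fewer inequalities, and none with integer coefficients has a smaller largest coefficient.

If an error of one in the connectivity is tolerated, then tree-compositions of radius less than $k-\sqrt k+4$ suffice, whatever the number of nodes. In contrast, all valid inequalities with integer coefficients at most $k-\sqrt{8k}-3$, taken together, do not suffice. We also determine how much the bipartite min–max formula for $k=1$ can lose when it is used for $k\ge2$.

*Keywords:* Edge-connectivity; Mixed graph; Orientation; Relaxation complexity; Tree-composition

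## 1. Introduction

A mixed graph is *$k$-orientable* if its undirected edges can be oriented so that a $k$-edge-connected digraph arises. Cut conditions characterize this property for undirected graphs [7], and for mixed graphs when $k=1$ [2]. The general case was settled by Frank [3]. (The notation is explained in Section 2. Parallel edges and arcs are allowed throughout.)

**Theorem 1.1** ([3]). *A mixed graph $M$ on $V$ is $k$-orientable if and only if*

$$d_M(X)\ge 2k\quad\text{for every }\emptyset\ne X\subset V, \tag{1}$$

*and, for every tree $T$ representing a tree-composition of a non-empty proper subset of $V$,*

$$w_M(T)\ge k|T|. \tag{2}$$

These inequalities are linear in the multiplicities of the edges and arcs of $M$. Their coefficients are integers, and the largest coefficient in (2) is the radius of $T$. Frank and Király [4] gave a simple algorithm for finding a violated inequality.

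We ask whether simpler obstacles could replace tree-compositions. Any linear inequality in the same variables may compete, whether or not it comes from a family of sets. In Section 3 we show that, for $k\ge2$, every linear characterization has at least as many inequalities as (1)–(2). If its coefficients are integers, then one of them is at least $\lfloor |V|/2\rfloor$, which is exactly the largest coefficient of (1)–(2).

Our main result concerns approximate characterizations. An inequality is *$k$-valid* if every $k$-orientable mixed graph on the given node set satisfies it. It is *$r$-bounded* if its non-zero coefficients lie in $[1,r]$.

**Theorem 1.2.** *Let $k>j\ge1$ be integers and let $q:=k/j$.*

(a) *If a mixed graph satisfies (1), and satisfies (2) for every tree of radius less than $\min\{q,\ q-\sqrt q+4\}$, then it is $(k-j)$-orientable.*

(b) *For every positive integer $r\le q-\sqrt{8q}-3$, there is a mixed graph on fewer than $k^2/j$ nodes that satisfies every $r$-bounded $k$-valid inequality and is not $(k-j)$-orientable.*

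Thus, as $q\to\infty$, the least $r$ for which the $r$-bounded $k$-valid inequalities guarantee $(k-j)$-orientability is $q-\Theta(\sqrt q)$, and tree-compositions achieve a bound of this form. Part (a) is proved in Section 4 and part (b) in Section 5.

Section 6 deals with the formula of [4] for the minimum in-degree of a colour class in a $k$-edge-connected orientation of a bipartite graph. For $k=1$, only tree-compositions complying with the graph are needed [4]. We show that for $k\ge2$ this restriction loses a factor whose supremum is exactly $2-1/k$.

## 2. Preliminaries

Let $|V|=n\ge2$. A mixed graph $M$ on $V$ consists of undirected *edges* and directed *arcs*, both called *links*. There are no loops. The number of links between $X$ and $V-X$ is $d_M(X)$, and the number of arcs entering $X$ is $\varrho_M(X)$. A digraph is *$k$-edge-connected* if at least $k$ arcs enter every non-empty proper subset of its nodes.

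An *inequality* has the form $c(M)\ge\gamma$. Here $c$ assigns a real coefficient to each possible edge and each possible arc on $V$, and $c(M)$ is the sum of the coefficients of the links of $M$, counted with multiplicity. Adding links preserves $k$-orientability, so a $k$-valid inequality has non-negative coefficients.

A directed tree is *alternating* if each of its nodes is a source or a sink. Its edges are called *tree-edges*, and $|T|$ is their number. Paths, distances and the radius refer to the underlying undirected tree.

Let $T$ be an alternating tree with $|T|\ge1$, and let $\varphi:V\to V(T)$ be surjective. The preimages of the nodes are called *classes*. For a tree-edge $f$, let $X_f$ be the preimage of the component of $T-f$ containing the head of $f$. The sets $X_f$ form a *tree-composition* of the preimage $Z$ of the sinks [4]. This family determines $(T,\varphi)$ up to isomorphism, and we refer to it simply as $T$.

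The *path* of a link $uv$ is the path of $T$ from $\varphi(u)$ to $\varphi(v)$. The *weight* of an arc is the number of sets $X_f$ it enters, that is, the number of forward tree-edges on its path. The weight of an edge is the larger of the weights of its two orientations. Forward and backward tree-edges alternate, so a link $uv$ whose path has length $\ell$ has weight

$$\frac{\ell+\chi_Z(v)-\chi_Z(u)}2\ \text{ if it is an arc},\qquad \Big\lceil\frac\ell2\Big\rceil\ \text{ if it is an edge}, \tag{3}$$

where $\chi_Z$ is the indicator of $Z$. The total weight of the links is denoted by $w_M(T)$, or $w(T)$. By (3), the largest coefficient in (2) is the radius of $T$.

**Remark.** In its original form (see [4, Theorem 6.1]), Frank's condition for $k$-orientability reads

$$\sum_{e\text{ an edge}}w_e(\mathcal T)\ge\sum_{X\in\mathcal T}\big(k-\varrho_M(X)\big).$$

Here $w_e(\mathcal T)$ is the largest number of members entered by an orientation of $e$. The family $\mathcal T$ ranges over the tree-compositions above and the partitions and co-partitions of $V$ with $t\ge2$ members. For the former, the condition is (2). For the latter, it says that at least $kt$ links join distinct parts. This is (1) when $t=2$, and it follows from (1) for every $t$.

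Our examples share the following ingredients. For an alternating tree $T$, the *frame* $D(T,a)$ is the digraph on $V(T)$ that has, for each tree-edge $uv$, $a$ *forward* arcs $uv$ and $k$ *backward* arcs $vu$.

For adjacent tree-edges $f$ and $g$, an *$fg$-chord* is an edge joining the ends of the path formed by $f$ and $g$. In each orientation of the chord, exactly one of $f$ and $g$ is forward on its path. We say that the oriented chord *serves* that tree-edge. With $\varphi$ the identity, forward arcs and chords have weight 1, and backward arcs have weight 0.

A non-empty set $X\subset V(T)$ is *closed* if no tree-edge leaves it. In this case the set $F(X)$ of tree-edges entering $X$ is non-empty, and $F(X)=\{f\}$ implies $X=X_f$.

**Lemma 2.1.** *A digraph on $V(T)$ containing $D(T,a)$ is $k$-edge-connected if every closed set has in-degree at least $k$. A closed set $X$ is entered by $a|F(X)|$ forward arcs, and by every $fg$-chord serving $f$ for which $f\in F(X)$ and $g\notin F(X)$.*

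**Proof.** If a tree-edge leaves $X$, then its $k$ backward arcs enter $X$. If $X$ is closed, then $F(X)$ contains all tree-edges between $X$ and its complement. The path of a chord as in the statement therefore crosses this cut exactly once, along $f$ and in the direction of $f$. □

## 3. Exact characterizations

A small example, attributed to Tardos in [1], shows that the natural cut condition does not imply 2-orientability. Singh and Végh [8] constructed instances with $k=2$ for which a related augmentation problem has integrality gap $\Omega(n)$. The graphs of this section are in the spirit of these examples.

A *linear characterization* is a system of inequalities that a mixed graph on $V$ satisfies if and only if it is $k$-orientable. Its least possible size is a variant, with non-negativity constraints not counted, of the relaxation complexity of Kaibel and Weltge [5]. As in their hiding set method, we exhibit infeasible points that must be cut off by distinct inequalities. Let $S(n,t)$ be the number of partitions of an $n$-element set into $t$ parts.

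**Theorem 3.1.** *Let $k\ge2$ and $n\ge2$.*

(a) *Every linear characterization has at least*
$$2^{n-1}-1+2\sum_{t=2}^n t^{t-2}S(n,t)$$
*inequalities.*

(b) *Every linear characterization with integer coefficients has a coefficient of at least $\lfloor n/2\rfloor$.*

*The system (1)–(2) attains both bounds. Moreover, each of its inequalities is the only one violated by some mixed graph.*

**Proof.** There are $2^{n-1}-1$ inequalities in (1). A tree-composition is given by a partition into $t\ge2$ classes, a tree on these classes, and one of its two alternating orientations. The largest radius of a tree on at most $n$ nodes is $\lfloor n/2\rfloor$. Hence (1)–(2) attains both bounds.

**Claim 3.2.** *For every inequality $I$ of (1)–(2), there is a mixed graph $M_I$ violating $I$ that becomes $k$-orientable when any arc with positive coefficient in $I$ is added.*

**Proof.** Suppose that $I$ is (1) for a set $X$. Join any two nodes on the same side of the cut by $k$ arcs in each direction, and put $2k-1$ edges across the cut. After an arc is added across the cut, the edges can be oriented so that $k$ arcs cross in each direction.

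Suppose that $I$ is (2) for $(T,\varphi)$. Join any two nodes of the same class by $k$ arcs in each direction. Every set splitting a class now has in-degree at least $k$, so we may treat the classes as single nodes. Take $D(T,k-1)$, choose a spanning tree $\Gamma$ of the line graph of $T$, and add one $fg$-chord for each edge $fg$ of $\Gamma$. Then $w(T)=k|T|-1$.

An added arc of positive weight enters some set $X_{f_0}$. Root $\Gamma$ at $f_0$, and let each chord serve the one of its two tree-edges that is farther from the root. Every $X_f$ is now entered by $k-1$ forward arcs and by a chord or the new arc. Every other closed set is entered by at least $2(k-1)\ge k$ forward arcs. Lemma 2.1 applies. □

Let $O_I$ be the set of arcs with coefficient zero in $I$. If $I$ belongs to (1), then $(V,O_I)$ is the disjoint union of the complete digraphs on $X$ and $V-X$. If $I$ belongs to (2), then the strong components of $(V,O_I)$ are the classes, and contracting them gives the reverse of $T$, up to parallel arcs. Thus $O_I$ determines $I$.

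Consider a finite linear characterization. Let $M_I^N$ arise from $M_I$ by adding $N$ copies of each arc of $O_I$. All these graphs violate $I$, so some inequality $c(M)\ge\gamma$ of the characterization is violated by infinitely many of them. As $c\ge0$, it follows that $c$ vanishes on $O_I$ and that $c(M_I)<\gamma$. For an arc $e\notin O_I$, Claim 3.2 gives $c(M_I)+c(e)\ge\gamma$, and so $c(e)>0$.

The arcs on which $c$ vanishes are therefore exactly those of $O_I$. Distinct choices of $I$ yield distinct inequalities, which proves (a). Applied to (1)–(2) itself, the argument shows that $M_I^N$ violates only $I$ when $N$ is large.

For (b), let $I$ be the inequality of an alternating path $T$ with node set $V$. The graph $M_I$ has $n-2$ chords and violates some inequality $c(M)\ge\gamma$ of the characterization. Let $r$ be the largest coefficient of $c$. By Claim 3.2, doubling a chord makes $M_I$ $k$-orientable. Hence each chord has a positive coefficient, which is at least 1.

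Delete all chords and add two opposite arcs between the ends of $T$. One of these arcs enters each $X_f$, so the resulting digraph is $k$-edge-connected, as in the proof of the claim. Consequently
$$c(M_I)<\gamma\le c(M_I)-(n-2)+2r.$$
Thus $2r>n-2$, that is, $r\ge\lfloor n/2\rfloor$. □

## 4. Tree-compositions of small radius

We now allow a loss in the connectivity, as Khanna, Naor and Shepherd [6] did for the minimum cost version of the problem. The radius can then be bounded independently of $n$. A standard bottom-up cutting of the tree gives radius less than $q$. To gain the term $\sqrt q$ we also fold the tree. Folding is a local form of the shrinking used in [4, Claim 7.4].

Fix $M$, and let
$$\operatorname{def}(T):=k|T|-w(T).$$
A subtree $A$ of $T$ is regarded as a tree-composition by sending each node of $T$ to the nearest node of $A$. The path of a link in $A$ then consists of those tree-edges of its original path that lie in $A$. For a one-node tree we put $\operatorname{def}(A):=0$.

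Let $u$ be a node of degree two, and let $p(u)$ be the number of links whose path has $u$ as an inner node. *Folding* at $u$ means identifying the two neighbours of $u$ and merging the two tree-edges at $u$. The result represents a tree-composition of the same set $Z$. Pairwise non-adjacent nodes of degree two can be folded one after another.

**Lemma 4.1.**

(i) *If $A$ and $B$ are the components of $T-f$, then $\operatorname{def}(T)\le\operatorname{def}(A)+\operatorname{def}(B)+k$.*

(ii) *If a node $u$ of degree two divides $T$ into subtrees $A$ and $B$, each having $u$ as a leaf, then $\operatorname{def}(T)\le\operatorname{def}(A)+\operatorname{def}(B)+p(u)$.*

(iii) *If $T'$ arises by folding at a set $U$ of pairwise non-adjacent nodes of degree two, then*
$$\operatorname{def}(T')\ge\operatorname{def}(T)-\sum_{u\in U}\big(k-p(u)\big).$$

**Proof.** In (i) and (ii), the weights of an arc in $A$ and $B$ add up to at most its weight in $T$. The same holds for an edge whose path lies within $A$ or within $B$. Consider any other edge, and let its path have $\alpha$ tree-edges in $A$ and $\beta$ in $B$.

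In (i), the inequality $\lceil\alpha/2\rceil+\lceil\beta/2\rceil\le\lceil(\alpha+\beta+1)/2\rceil$ gives $w(A)+w(B)\le w(T)$. Also $|T|=|A|+|B|+1$.

In (ii), the inequality $\lceil\alpha/2\rceil+\lceil\beta/2\rceil\le\lceil(\alpha+\beta)/2\rceil+1$ gives $w(A)+w(B)\le w(T)+p(u)$. Also $|T|=|A|+|B|$.

In (iii), a path with $i$ inner nodes in $U$ becomes a walk with $i$ disjoint pairs of consecutive steps that cancel. The distance between its ends therefore drops by at least $2i$. By (3), $w(T')\le w(T)-\sum_{u\in U}p(u)$. Finally, $|T'|=|T|-|U|$. □

**Proof of Theorem 1.2(a).** Put
$$Q:=\lceil q\rceil,\qquad s:=\max\{0,\lfloor\sqrt q/2\rfloor-1\},\qquad r:=Q-1-2s.$$
Then $r<\min\{q,\ q-\sqrt q+4\}$. If $s\ge1$, then $Q\ge4(s+1)^2$. In all cases $2r+2\ge Q$.

By hypothesis, a tree with positive deficiency $\operatorname{def}$ has radius greater than $r$. In particular, it has at least $2r+2$ nodes.

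Suppose that $M$ is not $(k-j)$-orientable. Since (1) holds, Theorem 1.1 applied to $k-j$ gives a tree $T$ with $\operatorname{def}(T)>j|T|$. Choose one with $|T|$ minimum. Then every proper subtree $B$ satisfies $\operatorname{def}(B)\le j|B|$, and hence

$$\operatorname{def}(T)-\operatorname{def}(B)>j\,(|T|-|B|). \tag{4}$$

Root $T$ arbitrarily. Let $T_v$ be the subtree formed by $v$ and its descendants, and let $\nu(v)$ be its number of nodes. Then

$$\operatorname{def}(T_v)>j\nu(v)-k. \tag{5}$$

For the root, this follows from $j<k$. For any other node, apply (4) and Lemma 4.1(i) to the tree-edge above $v$.

The tree $T$ has at least $2r+2\ge Q$ nodes. Choose $v$ with $\nu(v)\ge Q$ such that $\nu(v')\le Q-1=r+2s$ for each child $v'$. By (5), $\operatorname{def}(T_v)>0$. So $T_v$ has radius greater than $r$, and $\nu(v)\ge2r+2$.

Measure depth from $v$, and call the subtree of a child of $v$ *long* if it has a node of depth greater than $r$. The number $h$ of long subtrees is positive, which forces $s\ge1$. Each has at least $r+1$ nodes, so

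$$\nu(v)\ge H(r+1),\qquad\text{where } H:=\max\{2,h\}. \tag{6}$$

**Claim 4.2.** *Each long subtree $C$ contains a set $U_C$ of pairwise non-adjacent nodes of degree two in $T$ such that folding at $U_C$ brings every node of $C$ within distance $r$ of $v$, and*
$$\sum_{u\in U_C}\big(k-p(u)\big)\le2js(s+1).$$

**Proof.** Let $v=u_0,u_1,\dots,u_d$ be a longest path from $v$ into $C$, so that $r<d\le r+2s$. Put
$$x:=Q-1-d,\qquad m:=\Big\lceil\frac{d-r}2\Big\rceil=s-\Big\lfloor\frac x2\Big\rfloor,\qquad \ell:=2m-1+x.$$
At most $x$ nodes of $C$ lie off this path. We have $0\le x<2s$ and $\ell\le2s$. Also $r\ge4s$, because $Q\ge4(s+1)^2$.

At least $2m-1$ of the nodes $u_1,\dots,u_\ell$ have degree two. Let $U_C$ consist of $m$ of them whose indices have the same parity.

The path from $v$ to a node of $C$ of depth greater than $r$ contains $u_0,\dots,u_{r+1-x}$. Since $r+1-x>\ell$, all nodes of $U_C$ are inner nodes of this path. After folding, the distance between its ends is at most $d-2m\le r$. No distance increases under folding.

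For $u\in U_C$, the tree $T_u$ has at least $d-\ell$ tree-edges and fewer than $Q\le2r+2$ nodes. Thus $\operatorname{def}(T_u)\le0$. Lemma 4.1(ii) with $A=T_u$, together with (4), gives $p(u)>j(d-\ell)$. Therefore
$$k-p(u)<j(Q-d+\ell)=2j(x+m).$$
Since $x\le2(s-m)+1$, the sum over $U_C$ is at most $2jm(2s+1-m)\le2js(s+1)$. □

Fold $T_v$ at the union of the sets $U_C$. These nodes are pairwise non-adjacent, and their values $p(u)$ are the same in $T_v$ as in $T$. The resulting tree $T'$ has radius at most $r$. By Lemma 4.1(iii), (5) and (6),
$$\operatorname{def}(T')>jH\big(r+1-2s(s+1)\big)-k=jH(Q-2s^2-4s)-k.$$
Here $H\ge2$ and $Q-2s^2-4s\ge Q/2$. Hence $\operatorname{def}(T')>jQ-k\ge0$, contrary to the hypothesis. □

## 5. Inequalities with small coefficients

To handle all $r$-bounded inequalities at once, we regard their coefficients as costs. We construct one mixed graph $M$ that, for any such costs, can be turned into a $k$-orientable graph without increasing its cost.

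**Proof of Theorem 1.2(b).** Put
$$b:=\big\lceil j\sqrt{q/2}\,\big\rceil,\qquad m:=k-2b,\qquad t:=\lceil m/b\rceil,\qquad L:=r+t.$$
Since $q\ge\sqrt{8q}+4$, we have $k>3b$. So $m>b$ and $L\ge2$. Moreover,
$$L+1=r+\lceil k/b\rceil-1<r+\sqrt{2q}\le q-\sqrt{2q}-3,$$
while $m-1>k-j\sqrt{2q}-3\ge j(q-\sqrt{2q}-3)$. Hence

$$j(L+1)<m-1. \tag{7}$$

Let $T$ be an alternating tree consisting of a centre, $m+1$ paths of length $L$ starting at the centre, and $m$ further pendant tree-edges at the centre. We call the paths *legs* and the further tree-edges *stubs*. The tree-edges of a leg are numbered $f_1,\dots,f_L$ from the centre.

The graph $M$ consists of the frame $D(T,2b)$ and the following chords:

- On each leg there are $m$ parallel $f_if_{i+1}$-chords for $i=1,\dots,L-1$. These are the chords in *position* $i$.
- For each leg and each stub $g$ there is one $f_1g$-chord.

We have $|T|=(m+1)L+m$, and the number of chords is $m(m+1)L=m(|T|-m)$. Thus $w(T)=k|T|-m^2$. By (7),
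$$j(|T|+1)=j(m+1)(L+1)<m^2.$$
It follows that $M$ has fewer than $k^2/j$ nodes and that $w(T)<(k-j)|T|$. In particular, $M$ is not $(k-j)$-orientable.

Now consider an $r$-bounded $k$-valid inequality with coefficients $c$ and right-hand side $\gamma$. It is enough to find a $k$-orientable $M'$ on the same nodes with $c(M')\le c(M)$, since then $c(M)\ge\gamma$.

Call a leg *cheap* if the chords in at least $t$ of its positions have cost zero, and *expensive* otherwise. If there is exactly one expensive leg, call it *special*. All other legs are *ordinary*. We describe $M'$ together with an orientation. Its chords remain undirected edges when the cost is computed.

*Ordinary legs.* On a cheap leg, let $d:=m$, and let $J$ consist of $t$ positions of cost zero. On an ordinary expensive leg, let $d:=m-b$, and let $J$ consist of $t-1$ positions including all those of cost zero. In both cases put
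$$y_i:=\min\big\{d,\ b\,|J\cap\{1,\dots,i\}|\big\}\qquad(0\le i\le L-1).$$
Then $y_0=0$, $y_{L-1}=d$ and $0\le y_i-y_{i-1}\le b$. Replace the chords in position $i$ by $d-y_{i-1}$ chords serving $f_i$ and $y_i$ chords serving $f_{i+1}$.

*The special leg.* If there is one, keep its chords, and let those in position $i$ serve $f_{i+1}$.

*The stubs.* Keep every $f_1g$-chord with $g$ a stub. It serves $f_1$ if $f_1$ is on the special leg, and it serves $g$ otherwise.

*The arcs.* Keep the frame. If there are at least two expensive legs, add $b$ copies of a directed cycle whose nodes are the outer ends of the expensive legs.

**Claim 5.1.** $c(M')\le c(M)$.

**Proof.** Position $i$ of an ordinary leg now holds $d+y_i-y_{i-1}$ chords. This number equals $d$ for $i\notin J$ and is at most $d+b$ for $i\in J$. On a cheap leg, therefore, only positions of cost zero change.

On an ordinary expensive leg no position gains chords. Each of the $L-t=r$ positions outside $J$ loses $b$ chords, each of cost at least 1. This saves at least $br$. The new cycles contain $b$ arcs for each such leg, and these cost at most $br$. □

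**Claim 5.2.** *The given orientation of $M'$ is $k$-edge-connected.*

**Proof.** We use Lemma 2.1. Let $X$ be closed and let $F:=F(X)$. Recall that $k=m+2b$.

*Case 1. $F$ meets an ordinary leg.* Let $f_\alpha,\dots,f_\beta$ be a maximal block of consecutive tree-edges of this leg lying in $F$. Then $X$ is entered by $y_{\alpha-1}$ chords in position $\alpha-1$ and by $d-y_{\beta-1}$ chords in position $\beta$. These numbers are zero when $\alpha=1$ and when $\beta=L$, respectively, so the count is also correct at the ends of the leg.

Since $y_{\beta-1}-y_{\alpha-1}\le b(|F|-1)$, the forward arcs and the chords contribute at least
$$2b|F|+d-b(|F|-1)=d+b+b|F|$$
to the in-degree of $X$. This is at least $k$ unless the leg is expensive and $|F|=1$. In that case it equals $k-b$, and $X$ separates the end of this leg from the ends of all other legs. As the leg is ordinary, there is another expensive leg. So each of the $b$ new cycles enters $X$.

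*Case 2. $F$ meets no ordinary leg but contains a stub $g$.* There are at least $m$ ordinary legs. Each provides an $f_1g$-chord serving $g$ with $f_1\notin F$. Together with the forward arcs, these give in-degree at least $m+2b$.

*Case 3. $F$ is contained in the special leg.* The member of $F$ nearest to the centre is served by $m$ chords whose other tree-edge is not in $F$. Again the in-degree is at least $m+2b$. □

The two claims prove Theorem 1.2(b). □

**Remark.** The two parts of Theorem 1.2 have the constants $1$ and $\sqrt8$ in front of $\sqrt q$. We have not determined the best constant.

## 6. Complying tree-compositions

Let $G=(S,Z;E)$ be a $2k$-edge-connected bipartite graph. Let $\mu_k$ be the minimum in-degree of $Z$ in a $k$-edge-connected orientation of $G$.

In a tree-composition $T$ of $Z$, the path of each edge $e$ has odd length $2g_e+1$. The number $g_e$ counts the members containing the end of $e$ in $S$ but not its end in $Z$. It is called the *deficit* of $e$ in [4], and $T$ *complies* with $G$ if all deficits are zero. In this notation, [4, Theorem 7.3] gives

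$$\mu_k=\max\Big\{k|T|-\sum_{e\in E}g_e:\ T\text{ a tree-composition of }Z\Big\}. \tag{8}$$

By [4, Theorem 7.1], $\mu_1$ is the largest size of a complying tree-composition. Restricting (8) to complying tree-compositions therefore gives exactly $k\mu_1$. The next theorem determines the worst case of this restriction. It also shows that allowing bounded deficits does not improve the worst-case ratio.

**Theorem 6.1.** *Let $k\ge2$. Every $2k$-edge-connected bipartite graph satisfies*
$$k\mu_1\le\mu_k\le(2k-1)\mu_1-(k-1).$$
*For every $m\ge2$, equality holds on the right for some such graph with $2m$ nodes and $\mu_1=m$. In that graph, a tree-composition whose deficits are all at most $g$ has value at most $km+(k-1)g$ in (8).*

**Proof.** The left inequality was noted above. In a strongly connected orientation, an arc leaves every node of $S$ and an arc enters every node of $Z$. Hence $n\le2\mu_1$. For a maximizer $T$ of (8), the same formula with $k=1$ gives
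$$\mu_k=\Big(|T|-\sum_{e\in E}g_e\Big)+(k-1)|T|\le\mu_1+(k-1)(2\mu_1-1).$$

For the example, take a path $v_1,\dots,v_{2m}$ with each edge replaced by $2km$ parallel copies, and add a single edge $e=v_1v_{2m}$. Let $Z$ consist of the nodes of even index. A tree-composition in which an edge of the path has positive deficit has negative value, because $|T|\le2m-1$.

In every other tree-composition, the path is mapped to a walk of length $2m-1$ that visits all nodes of $T$. Its ends are at distance $2g_e+1$, and it uses every tree-edge off the path between its ends at least twice. Thus
$$2m-1\ge2|T|-(2g_e+1),$$
that is, $|T|\le m+g_e$. The value in (8) is therefore at most $km+(k-1)g_e$.

The same estimate for connectivity 1 gives $\mu_1\le m$, and so $\mu_1=m$. Finally, the path itself, directed from $S$ to $Z$, has $|T|=2m-1$ and $g_e=m-1$. Its value is $(2k-1)m-(k-1)$. □
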